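# Sublinear Convergence of Shor's R-algorithm on Well-Conditioned Quadratics in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Key words:** Shor's r-algorithm, space dilation, lower bound, sublinear convergence, Hilbert space.

**AMS Subject Classification:** 90C30, 65K05

**Abstract**

On a strongly convex quadratic, with an exact line search, Shor's r-algorithm becomes steepest descent when its parameter $\gamma$ is $0$ and conjugate gradient when $\gamma$ is $1$. Both methods obey linear convergence bounds that depend only on the condition number. We show that no intermediate value of $\gamma$ has this property. For every $\gamma\in(0,1)$ and $\kappa>1$, we construct a quadratic on Hilbert space, with condition number at most $\kappa$, and a starting point from which the error after $k$ steps is at least a constant multiple of $k^{-C/\gamma}$, where $C$ is an absolute constant. The same bound holds for suitable quadratics on $\mathbf R^n$ when $k<n$, with constants independent of $n$. An upper bound shows that $1/\gamma$ is the correct order for the exponent.

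## 1 Introduction

Shor's r-algorithm [Sho85, Section 3.6] rescales the space after every step, by an amount governed by a parameter $\gamma$, along the most recent change in the gradient. It performs well in practice [KK00], but has resisted analysis. Burke, Lewis and Overton [BLO08] examined it on convex quadratics with an exact line search. They proved linear convergence for two variables and $\gamma=1/2$, and conjectured that in each dimension the asymptotic rate is linear and independent of the conditioning. They viewed the method as interpolating between steepest descent and conjugate gradient, and their experiments suggested that it corrects ill-conditioning as it runs. Since then, Krutikov and coauthors have given convergence estimates for related methods [KSI+22], and Guo and Lewis have observed cycling in a version without a line search [GL18].

This paper asks whether linear convergence can hold uniformly in the dimension. We keep the exact line search, and allow any bound to depend on the condition number $\kappa$. At the two endpoints the answer is classical: in any Hilbert space, steepest descent and conjugate gradient reduce the error by a factor $\big(\frac{\kappa-1}{\kappa+1}\big)^{2k}$ or better in $k$ steps (see [Dan67]). For every $\gamma$ strictly between them the answer is no, *however close $\kappa$ is to one*. The worst-case error over all dimensions decays like a power of $k$. The supremum $\pi(\gamma,\kappa)$ of the valid exponents satisfies

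$$1+\frac1{\gamma(2-\gamma)}\;\le\;\pi(\gamma,\kappa)\;\le\;\frac C\gamma\qquad(0<\gamma<1,\ \kappa>1),$$

for an absolute constant $C$. The main result is the right-hand inequality (Theorem 4.4). A single quadratic and starting point witness it for all $k$. In this example the algorithm creates the ill-conditioning that slows it down. The conjectures of [BLO08], which fix the dimension, are not contradicted.

The closest precedent that we know is the work of Stoer [Sto79], showing that quasi-Newton methods can lose *superlinear* convergence in Hilbert space. We know of no earlier example in which the r-algorithm loses linear convergence on a strongly convex quadratic. Our construction runs the algorithm backwards. Choosing a trajectory first and a problem afterwards is a familiar tactic, used for example for GMRES [GPS96] and for the DFP method [LWW+26]. We follow eigenvalues through a secular equation, as in [Gol73].

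## 2 Shor's r-algorithm in Hilbert space

We work in a real Hilbert space of any dimension, writing $x^Ty$ for the inner product and $xy^T$ for the corresponding rank-one operator. Fix $\gamma\in(0,1)$. Starting from a point $x_0$ and the operator $B_0=I$, the algorithm computes

$$\begin{aligned}x_{k+1}&=x_k-t_kB_kB_k^T\nabla f(x_k)\\ r_{k+1}&=B_k^T(\nabla f(x_{k+1})-\nabla f(x_k))\quad\text{normalized}\\ B_{k+1}&=B_k(I-\gamma r_{k+1}r_{k+1}^T).\end{aligned}$$

If some $x_k$ is the minimizer, all later iterates are taken to equal it. Two assumptions are in force throughout.

**Exact line search:** $t_k$ is chosen to make $f(x_{k+1})$ as small as possible.

**Strongly convex quadratic:** $f(x)=\frac12x^TAx$, where $A$ is bounded, symmetric and positive definite, with a bounded inverse.

We write $\kappa(A)=\|A\|\|A^{-1}\|$, and introduce

$$a=(1-\gamma)^{-2},\qquad v_k=A^{1/2}x_k,\qquad W_k=(A^{1/2}B_kB_k^TA^{1/2})^{-1}.$$

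Then $f(x_k)=\frac12\|v_k\|^2$, and $W_k$ has the same condition number as the operator $A_k=B_k^TAB_k$ studied in [BLO08]. Since $(I-\gamma rr^T)^2=I-(1-a^{-1})rr^T$ for unit vectors $r$, the Sherman–Morrison formula gives the following equivalent iteration.

**Transformed iteration** *Given $W_0=A^{-1}$ and $v_0$, compute for $k=0,1,2,\ldots$*

$$\left\{\begin{aligned}p_k&=W_k^{-1}v_k\quad\text{normalized}\\ t_k&=p_k^TW_kp_k\\ v_{k+1}&=v_k-t_kW_k^{-1}v_k\;=\;v_k-(p_k^Tv_k)p_k\\ w_k&=(a-1)/(p_k^TW_k^{-1}p_k)\\ W_{k+1}&=W_k+w_kp_kp_k^T.\end{aligned}\right.$$

Rescaling $W_0$ or $v_0$ leaves the ratios $f(x_k)/f(x_0)$ unchanged. The operators $W_k$ increase, and

$$(a-1)\lambda_{\min}(W_k)\le w_k\le(a-1)t_k,\tag{2.1}$$

where $\lambda_{\min}$ denotes the bottom of the spectrum. In finite dimensions, $\det W_{k+1}=a\det W_k$.

We begin with the upper bound on the error. Monotone quantities like $E_1$ below go back to Shor's analysis of subgradient methods with space dilation [Sho85, Section 3.3].

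**Proposition 2.1** *If $\kappa(A)\le\kappa$, then for all $k\ge1$,*

$$f(x_{3k})\le\Big(\frac\kappa k\Big)^2\Big(1+\frac{(a-1)k}{\kappa}\Big)^{-1/(a-1)}f(x_0).$$

*In particular, $f(x_k)/f(x_0)=O\big(k^{-1-1/(\gamma(2-\gamma))}\big)$, with a constant depending only on $\gamma$ and $\kappa$.*

**Proof** We may assume $v_{3k}\ne0$, and rescale so that $I\preceq W_0\preceq\kappa I$. Then every $t_i\ge1$. Put $E_l(i)=v_i^TW_i^lv_i$. Since $v_{i+1}\perp p_i$, we have $W_{i+1}v_{i+1}=W_iv_i-t_iv_i$. Hence

$$E_1(i+1)=E_1(i)-t_i\big(E_0(i)+E_0(i+1)\big).\tag{2.2}$$

It follows that $t_iE_0(i)\le E_1(i)$, and so

$$E_2(i+1)=E_2(i)-2t_iE_1(i)+t_i^2E_0(i)\le E_2(i)-t_iE_1(i).\tag{2.3}$$

By (2.1), $\|W_i\|\le S_i:=\kappa+(a-1)\sum_{l<i}t_l$. Thus $E_2(i)\le S_iE_1(i)$, and

$$\frac{E_2(i+1)}{E_2(i)}\le e^{-t_i/S_i}\le\Big(\frac{S_i}{S_{i+1}}\Big)^{1/(a-1)}.$$

Consequently $E_2(k)\le\kappa^2E_0(0)(1+(a-1)k/\kappa)^{-1/(a-1)}$. The sequences $E_0$ and $E_1$ are nonincreasing, so summing (2.3) and (2.2) gives

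$$E_2(k)\ge kE_1(2k)\ge k^2E_0(3k).$$

Finally, $2+1/(a-1)=1+1/(\gamma(2-\gamma))$. □

We also need a version, valid for every $\gamma$, of the two-step monotonicity discovered in [BLO08].

**Proposition 2.2** *In two dimensions, $\operatorname{tr}W_{k+2}\le a\operatorname{tr}W_k$ whenever $W_{k+2}$ is defined.*

**Proof** Let $u=v_{k+1}/\|v_{k+1}\|$, so that $\{p_k,u\}$ is an orthonormal basis. By (2.2),

$$t_{k+1}\le u^TW_{k+1}u=u^TW_ku=\operatorname{tr}W_k-t_k.$$

Hence $w_k+w_{k+1}\le(a-1)\operatorname{tr}W_k$, by (2.1). □

## 3 Running the algorithm backwards

A *state* is a pair $(m,\nu)$, where $m>0$ and $\nu$ is a finite positive measure with compact support in $(0,\infty)$. It determines a positive-definite operator $W(m,\nu)$ on $\mathbf R\oplus L^2(\nu)$, with quadratic form

$$(y_0,y)\mapsto my_0^2+\int s\,(y(s)+y_0)^2\,d\nu(s),$$

and a distinguished vector $v=(1,0)$. This vector is cyclic, because the function $s$ is cyclic for multiplication by $s$ on $L^2(\nu)$. By the *norm* of the state we mean $\|W(m,\nu)\|$. Taking a Schur complement shows that the spectral measure $\mu_{m,\nu}$ of $W(m,\nu)$ at $v$ satisfies

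$$\int\frac{d\mu_{m,\nu}(s)}{s-z}=\frac1{D_{m,\nu}(z)},$$

where

$$D_{m,\nu}(z)=m-z-\int\frac{zs}{s-z}\,d\nu=m+\int s\,d\nu-z+\int\frac{s^2}{z-s}\,d\nu.\tag{3.1}$$

Define the function $\varphi(q)=\dfrac{1+aq}{a(1+q)}$, which maps $(0,\infty)$ into $(1/a,1)$.

**Reverse step** *Given a state $(m,\nu)$, choose an atom $\sigma$ of $\nu$ and a mass $Y$ with $0<Y\le\nu(\{\sigma\})$. Compute*

$$\left\{\begin{aligned}q&=\sigma Y/m,&\varphi&=\varphi(q),\qquad R=Y/\varphi^2,\\ d&=\frac{m}{a(1+R)\varphi},&\eta&=\frac{\nu-Y\delta_\sigma}{1+R},\\ m_-&=(1+R)\varphi\sigma,&\nu_-&=R\,\mu_{d,\eta}.\end{aligned}\right.$$

We say that the step *removes* the mass $Y$ at $\sigma$, and we call $\log(1+1/R)$ its *cost*.

**Lemma 3.1** *One step of the transformed iteration, applied to $W_-=W(m_-,\nu_-)$ and its distinguished vector $v$, divides the function value by $1+1/R$. Up to an isometry and a rescaling of the vector, it produces $W(m,\nu)$ and its distinguished vector, possibly with an additional $1$-by-$1$ block $\sigma$ orthogonal to that vector. The step satisfies*

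$$w=(1-\varphi)\sigma,\qquad W_-p=\varphi\sigma\sqrt{1+R}\;v.\tag{3.2}$$

**Proof** Let $\nu'=\nu-Y\delta_\sigma$. The distinguished vector of $W(d,\eta)$ is cyclic, so we can realize $W_-$ on $\mathbf R\oplus\mathbf R\oplus L^2(\nu')$, with $v=(1,0,0)$, by the form

$$m_-y_0^2+d\,(y_1+\sqrt R\,y_0)^2+\int s\Big(y(s)+\frac{y_1+\sqrt R\,y_0}{\sqrt{1+R}}\Big)^2d\nu'.$$

Take coordinates $y_p,y_u$ along the orthonormal vectors

$$p=\frac{(1,-\sqrt R,0)}{\sqrt{1+R}},\qquad u=\frac{(\sqrt R,1,0)}{\sqrt{1+R}}.$$

With $t=\varphi\sigma$, the form becomes

$$t\,(y_p+\sqrt R\,y_u)^2+d(1+R)\,y_u^2+\int s\,(y(s)+y_u)^2d\nu'.$$

Thus $W_-p=t\sqrt{1+R}\,v$. So $p$ is the vector chosen by the iteration, and the next iterate is $\sqrt{R/(1+R)}\,u$.

The number $1/(p^TW_-^{-1}p)$ is the minimum of the form subject to $y_p=1$, namely

$$\frac{t}{1+tR/(d(1+R))}=\frac t{1+aq}.$$

Hence $w=(a-1)t/(1+aq)=\sigma-t$. Now $t\sqrt R=\sigma\sqrt Y$ and $tR+d(1+R)=m+\sigma Y$, so adding $wy_p^2$ to the form gives

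$$my_u^2+\sigma(y_p+\sqrt Y\,y_u)^2+\int s\,(y(s)+y_u)^2d\nu'.$$

If $\nu'(\{\sigma\})=0$, this is $W(m,\nu)$. Otherwise, a rotation of the two coordinates associated with $\sigma$ splits it into $W(m,\nu)$ and the block $\sigma$. □

The additional block affects neither the later iterates nor the norm. Any sequence of reverse steps, read in the opposite order, is therefore a run of the r-algorithm, and its total cost is the decrease in $\log f$. A reverse step lowers the norm by an amount between $0$ and $\sigma$.

Our aim is a long sequence of cheap reverse steps ending at a nearly scalar operator. Fix $\kappa>1$, and then $\varepsilon\in(0,1/4)$ such that

$$\frac{1+2\varepsilon}{1-2\varepsilon}\le\min\{\kappa,a^{1/4}\}.$$

Let $U=(1-\varepsilon,1+\varepsilon)$. **From now on, the constants in $O(\cdot)$ and $\asymp$, and the positive constants denoted by $c$, depend only on $\gamma$ and $\varepsilon$.** For a measure $\omega$ with finite support in $U$, define

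$$|\omega|=\int\Big(\frac1{s-(1-\varepsilon)}+\frac1{(1+\varepsilon)-s}\Big)d\omega\;\ge\;\omega(U).$$

We call a state *simple* if $\nu=X\delta_\sigma+\omega$, with $X>0$, $\sigma>1+\varepsilon$ and $\omega$ of this kind. We describe it by the triple $(m,\sigma,X)$ and the ratio $J=|\omega|/X$.

**Lemma 3.2** *Suppose that in a reverse step $\eta=h\delta_\tau+\omega'$, where $h\ge0$, $\tau>1+\varepsilon$, and $\omega'$ has finite support in $U$. Write $D=D_{d,\eta}$. Suppose $D(1-\varepsilon)>0$, and that $D(1+\varepsilon)$ is negative if $h>0$ and positive if $h=0$. Then the new state is simple, and $\sigma_-$ is the only zero of $D$ outside $U$. If $h>0$ then $\sigma_->\tau$. Moreover,*

$$X_-=R\Big/\Big(1+\int\frac{s^2\,d\eta}{(\sigma_--s)^2}\Big),\tag{3.3}$$

$$J_-\le\sum_{z=1\pm\varepsilon}\frac{\sigma_--z}{|D(z)|}\int\frac{s^2\,d\eta}{|s-z|\,(\sigma_--s)^2}.\tag{3.4}$$

**Proof** The atoms of $\nu_-$ are the zeros of $D$, with masses $R/|D'|$, and $D'(z)=-1-\int s^2(s-z)^{-2}d\eta$. So $D$ decreases between its poles, and the sign conditions give all the claims up to (3.3). Since $D(\sigma_-)=0$,

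$$D(z)=(\sigma_--z)(1-b(z)),\qquad b(z)=\int\frac{s^2\,d\eta}{(s-z)(\sigma_--s)},$$

and $R=X_-(1-b(\sigma_-))$. Therefore

$$\begin{aligned}\int\frac{d\omega_-}{s-z}&=\frac R{D(z)}-\frac{X_-}{\sigma_--z}=X_-\frac{b(z)-b(\sigma_-)}{D(z)}\\&=X_-\frac{\sigma_--z}{D(z)}\int\frac{s^2\,d\eta}{(s-z)(\sigma_--s)^2}.\end{aligned}$$

Evaluating at $z=1\pm\varepsilon$ gives (3.4). □

A *plain* step from a simple state removes the whole mass $X$ at $\sigma$.

**Corollary 3.3** *There is a constant $c$ such that any plain step with $d\ge\sqrt a$ and $J\le cd$ produces a simple state with*

$$\sigma_-=d+O(J),\qquad X_-=R\,(1+O(J/d^2)),\qquad J_-=O(J/d^2).$$

**Proof** Since $R\ge X$, we have $|\eta|\le J$. Hence $D(z)=d-z+O(J)$ for $z=1-\varepsilon$ and for $z\ge1+\varepsilon$. For small $c$, the numbers $D(1\pm\varepsilon)$ and $\sigma_--1-\varepsilon$ are all positive and $\asymp d$. Apply Lemma 3.2 with $h=0$. □

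## 4 A slowly converging example

Let $j$ be the least positive integer with $a^{2j}\ge2$, and put $G=a^{2j}$. Since $\log a\ge2\gamma$, we have $j\le2/\gamma$. To follow the dependence on $\gamma$, we use $C,C_0,C_1,\ldots$ only for absolute constants. We write $y\approx y'$ when $G^{-C}\le y/y'\le G^C$ for some such constant. Note that $2\approx a\approx1$.

We first study *planar* states, those with $\nu=X\delta_\sigma$. For these, $W$ is a $2$-by-$2$ matrix with determinant $m\sigma$ and trace $m+\sigma X+\sigma$. Removing the whole atom defines a map

$$\Phi(m,\sigma,X)=(m_-,d,R).$$

To any triple $(m,\sigma,X)$, planar or not, we attach the coordinates

$$q=\sigma X/m,\qquad\lambda=\sigma/(1+q),\qquad\Lambda=m+\sigma X.$$

Substitution shows that $\Phi$ is given by

$$q_-=\frac1{aq(1+\zeta)^2},\qquad\lambda_-=\frac\lambda{a\psi},\qquad\Lambda_-=\psi\Lambda,\tag{4.1}$$

where

$$\zeta=\frac1R=\frac{(1+aq)^2\lambda}{a^2q\Lambda},\qquad\psi=\frac{aq(1+\zeta)+(1+\zeta)^{-1}}{aq+1}.$$

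The map $\Phi$ is a bijection of $(0,\infty)^3$: given the image, we know $R$, and recover in turn $q$, $X$, $\sigma$ and $m$. Its inverse is the forward iteration, along which

$$q_kq_{k+1}=\rho_k^2/a,\qquad X_{k+1}=\varphi(q_{k+1})^2X_k,\qquad\text{where }\rho_k=\frac{X_k}{1+X_k}.\tag{4.2}$$

**Lemma 4.1** *There is a constant $C_0$ with the following property. If $L\ge G^{C_0}$ and $a^N\le G^2L$, for a positive integer $N$, then there is a number $\Lambda_0\approx L$, with $\Lambda_0\le L^2/a^N$, such that the forward planar orbit from $(q,\lambda,\Lambda)=(G-1,1,\Lambda_0)$ satisfies $\|W_N\|=L$ and*

$$q_k\approx1,\qquad X_k\approx L/a^k,\qquad\sigma_k\approx a^k,\qquad\sigma_k\ge\frac{a\Lambda_0}{\Lambda_0+G}\qquad(0\le k\le N).$$

**Proof** First consider any $\Lambda_0\ge G^2$. Then $\sigma_0=G$, $X_0=(G-1)\Lambda_0/G^2\ge1$, and $\det W_k=a^k\Lambda_0$. By (4.2),

$$a\,\varphi(q_k)\varphi(q_{k+1})=1-\frac{(1-\rho_k^2)(a-1)q_k}{(1+q_k)(aq_k+\rho_k^2)}.$$

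This number is at most $1$. It is at least $1-(1-\rho_k^2)(1-1/a)$, which by convexity is at least $a^{-(1-\rho_k^2)}$. Hence

$$a^{-2-4/X_k}\le X_{k+1}/X_{k-1}\le a^{-2},\qquad a^{-2}\le X_{k+1}/X_k\le1.\tag{4.3}$$

Let $K$ be the last index with $X_K\ge1$. Since $X_{k+2j}\le X_k/2$, we have $\sum_{k\le K}1/X_k\le4j$. So (4.3) gives

$$X_k\approx\Lambda_0/a^k\quad(k\le K+1),\qquad\text{and in particular}\quad a^K\approx\Lambda_0.\tag{4.4}$$

Next, $q_{k+2}=q_k(\rho_{k+1}/\rho_k)^2$ and $\rho_k$ decreases, so $\rho_{2i}^2\le q_{2i}/q_0\le1$. Using (4.2) for the odd indices, we deduce that $q_k\approx1$ as long as $X_k\ge G^{-C}$. For $k\le K+1$, therefore,

$$\frac{(\operatorname{tr}W_k)^2}{\det W_k}=\Big(1+q_k+\frac{q_k}{X_k}\Big)^2\frac{X_k}{q_k}\approx X_k,$$

so $\operatorname{tr}W_k\approx\Lambda_0$. Applying Proposition 2.2 to the later indices gives

$$\|W_k\|\le G^{C_1}\max\big\{\Lambda_0,\sqrt{a^k\Lambda_0}\big\}\qquad\text{for all }k.$$

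Now take $C_0=2C_1+4$. When $\Lambda_0=G^{-2C_1-2}L$ we have $\|W_N\|\le L$. When $\Lambda_0=L$ we have $\|W_N\|\ge\|W_0\|\ge L$. By continuity, some intermediate $\Lambda_0$ gives equality, and then $a^N\Lambda_0=\det W_N\le L^2$.

Since $a^N\le G^2L\approx a^K$, we have $N\le K+Cj$. The second part of (4.3) thus extends (4.4) to all $k\le N$. The estimate for $q_k$ follows, and so does that for $\sigma_k$, because $\sigma_k^2=(q_k/X_k)\det W_k$. Finally, (3.2) and (2.1) give, for $k\ge1$,

$$\sigma_k=t_{k-1}+w_{k-1}\ge a\lambda_{\min}(W_0)\ge a\det W_0/\operatorname{tr}W_0=a\Lambda_0/(\Lambda_0+G).$$

□

We now join such orbits together. A *base state* is a simple state with

$$|\sigma/G-1|\le\theta,\qquad|\lambda-1|\le\theta,\qquad J\le\theta.$$

Here $\theta\le\varepsilon/2$ is a small positive constant, depending only on $\gamma$ and $\varepsilon$, which will be chosen below. The *size* of a base state is $L=m+\int s\,d\nu$. For small $\theta$ we have $m\asymp X\asymp\Lambda\asymp L$, and

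$$m-\int\frac{zs}{s-z}\,d\nu=\Lambda\,\frac{\lambda-z}{\sigma-z}+O(\theta L)\qquad(z=1\pm\varepsilon).\tag{4.5}$$

We fix $\theta$ so small that the error term is at most half the main term in absolute value. For large $L$, it follows that $D_{m,\nu}(1-\varepsilon)>0>D_{m,\nu}(1+\varepsilon)$. As in Lemma 3.2, the only eigenvalue of $W(m,\nu)$ outside $U$ is then the norm $\ell$. By (3.1),

$$\ell=L+O(1),\qquad\mu_{m,\nu}(\{\ell\})=1/|D_{m,\nu}'(\ell)|\ge1/2.\tag{4.6}$$

The next result is the heart of the construction. Read forwards, it describes a cycle in which an eigenvalue near $1$ is dilated to about $a^N$. That eigenvalue is then split off by an exact coincidence, and a fresh one takes its place. Meanwhile the error is held up by the large eigenvalue $\ell$.

**Lemma 4.2** *There is an integer $N_0$, depending only on $\gamma$ and $\varepsilon$, with the following property. From any base state of size $L$, and for any $N\ge N_0$ with $a^N\le G^2L$, a sequence of $N+2j$ reverse steps leads to another base state, such that:*

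1. *the new size $L_-$ satisfies $L_-\approx L$ and $L_-\le(1+O(a^{-N}))L^2/a^N$;*
2. *the total cost is at most $Cj\log G$, and is also $O(a^N/L)$;*
3. *the norm decreases by at least $c/L$, and by at most $O(a^N)$.*

**Proof** Throughout, $N_0$ is taken sufficiently large, so that $L$ is also large. Let $(m_k,\sigma_k,X_k)$ be the planar orbit supplied by Lemma 4.1. Its last matrix has eigenvalues $L$ and $H=a^N\Lambda_0/L\approx a^N$. Put

$$P=\frac LH-1,\qquad Q=\frac L{\sigma_N}-1,\qquad h=\frac L{m_N}-1.$$

The determinant and the characteristic equation of that matrix give

$$m_N=(1+Q)H,\quad\sigma_N=(1+h)H,\quad X_N=\frac{Qh}{1+h},\quad P-Q=h(1+Q).\tag{4.7}$$

Since $m_N+\sigma_NX_N\le L\le\operatorname{tr}W_N$, we have $q_N\le h\le q_N(1+1/X_N)$. Hence

$$h\approx1,\qquad P\approx Q\approx1+P\approx L/H.$$

We write $y\doteq y'$ to mean $y=y'(1+O(1/H))$. A simple state has *type* $(g,r)$ if

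$$(m,\sigma,X)\doteq\Big((1+r)g,\ \frac L{1+r},\ r\Big),\qquad J=O(1/H).$$

Let $\bar\sigma$ be the large atom of the given base state. We proceed in four stages.

*Stage 1: one step, removing a small part of the atom.* Let $r=Pa^{2-2j}$, and remove the mass $Y=r/a^2=O(L/H)$ at $\bar\sigma$. Then $q=O(1/H)$, so

$$\varphi\doteq1/a,\qquad R\doteq r,\qquad m_-\doteq(1+r)\bar\sigma/a.$$

For $z=1\pm\varepsilon$, the number $(1+R)D_{d,\eta}(z)$ differs from the left side of (4.5) by $O(L/H)$. Hence

$$D_{d,\eta}(1-\varepsilon)\ge cH,\qquad D_{d,\eta}(1+\varepsilon)\le-cH,$$

and Lemma 3.2 applies. The mass of $\eta$ is $O(H)$, as is the quantity $|\omega'|$, and $d+\int s\,d\eta\doteq L/(1+r)\asymp H$. The second expression in (3.1) therefore gives $\sigma_-\doteq L/(1+r)$. Then (3.3) gives $X_-\doteq r$, and (3.4) gives $J_-=O(1/H)$. The new state has type $(\bar\sigma/a,\,Pa^{2-2j})$.

*Stage 2: $j-1$ pairs of plain steps.* Consider a state of type $(g,r)$, with $r\asymp P$, $g\asymp1$ and $g\ge a^2$. A plain step has $q\asymp H$, so $\varphi\doteq1$ and $R\doteq r$. By Corollary 3.3, the new triple is $\doteq(L,\,g/a,\,r)$, with $J=O(1/H)$. A second plain step has $q=O(1/H)$, so $\varphi\doteq1/a$ and $R\doteq a^2r$. It produces a state of type $(g/a^2,\,a^2r)$. After $j-1$ such pairs, we reach type $(a\bar\sigma/G,\,P)$. In particular, the large atom is now $\sigma\doteq H$.

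*Stage 3: one step, removing the mass $Q$ at $\sigma$.* This is possible because $P-Q\asymp P$. Here $q\asymp H$, so by (4.7),

$$\varphi\doteq1,\qquad R\doteq Q,\qquad m_-\doteq m_N,\qquad d\doteq(1+h)\bar\sigma/G.$$

Also $\eta=h'\delta_\sigma+\omega'$, with $h'\doteq h$ and $|\omega'|=O(1/H)$. Thus

$$D_{d,\eta}(z)=(1+h)(\bar\sigma/G-z)+O(1/H)\qquad(z=1\pm\varepsilon).$$

Since $|\bar\sigma/G-1|\le\varepsilon/2$, Lemma 3.2 applies. For $z>\sigma$,

$$\frac{D_{d,\eta}(z)}z=-1+\frac{h'\sigma}{z-\sigma}+O(1/H).$$

Hence $\sigma_--\sigma\doteq hH$, so $\sigma_-\doteq\sigma_N$. Formula (3.3) gives $X_-\doteq Q/(1+1/h)=X_N$, and (3.4) gives $J_-=O(1)$.

*Stage 4: $N$ plain steps.* We claim that the successive triples are $\doteq(m_k,\sigma_k,X_k)$ for $k=N-1,\ldots,0$, uniformly in $k$.

Measure distance by the maximum norm in the coordinates $(\log q,\log\lambda,\log\Lambda)$. This distance is equivalent to the one in $(\log m,\log\sigma,\log X)$. Within unit distance of the $k$th planar triple we have $\zeta=O(a^k/L)$, and $\log\zeta$ has bounded gradient. By (4.1), the map $\Phi$ there is an affine isometry plus a map with derivative $O(a^k/L)$. Its Lipschitz constant is thus $1+O(a^k/L)$. The product of these constants over $k\le N$ is $O(1)$, because $a^N\le G^2L$.

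By Lemma 4.1, $\sigma_k\ge a^{3/4}$ for large $L$. So, as long as the distance to the planar orbit is below a small constant, the step from index $k$ has $d\ge\sqrt a$ and $d\asymp a^k$. Corollary 3.3 then shows that this step differs from $\Phi$ by $O(a^{-k}J_k)$, and that $J_{k-1}=O(a^{-2k}J_k)$.

We have $J_N=O(1)$, and the factors $O(a^{-2k})$ exceed $1$ for only boundedly many $k$. Hence $J_k=O(H^{-2})$ for all $k<N$. The initial error and the errors of the individual steps sum to $O(1/H+N/H^2)=O(1/H)$. For large $N_0$, induction therefore keeps the distance small and the hypotheses of Corollary 3.3 valid. This proves the claim.

At the end we have $\sigma\doteq G$, $\lambda\doteq1$, $\Lambda\doteq\Lambda_0$ and $J=O(H^{-2})$. This is a base state of size $L_-\doteq\Lambda_0$, which proves statement 1.

The first $2j$ steps have $R\approx L/a^N$, and those of Stage 4 have $R\approx L/a^k$ for $k<N$. So the total cost is at most

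$$2j\log(1+G^Ca^N/L)+\sum_{k<N}\log(1+G^Ca^k/L).$$

This is $O(a^N/L)$. Grouping the sum into blocks of $2j$ terms, and using $a^N\le G^2L$, also bounds it by

$$4j\sum_{i\ge0}\log(1+G^{C+2-i})\le C_2\,j\log G.$$

This proves statement 2.

The locations $\sigma$ at which mass is removed sum to $O(a^N)$, which bounds the decrease in the norm from above. For the lower bound, consider the last step. It has $\sigma\asymp1$, $q\asymp1$ and $R\asymp L$. Let $e$ be a unit eigenvector for the largest eigenvalue $\ell_-\asymp L$ of the resulting operator. By (3.2) and (4.6), this step lowers the norm by at least

$$w\,(e^Tp)^2=(1-\varphi)\sigma\,\frac{\varphi^2\sigma^2(1+R)}{\ell_-^2}\,(e^Tv)^2\ge\frac cL.$$

This proves statement 3. □

It remains to dispose of the one large eigenvalue of a base state. This is done only once, so the cost is immaterial.

**Lemma 4.3** *Let $(m,\nu)$ be a state such that $\nu$ has an atom in $G\overline U$. Suppose that the spectrum of $W(m,\nu)$ consists of a subset of $\overline U$ and one point of $a^i\overline U$, for an integer $i\ge2j$. Then finitely many reverse steps lead to an operator with spectrum in $[1-2\varepsilon,1+2\varepsilon]$.*

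**Proof** Remove a mass $Y$ from the given atom. We describe a fixed sequence of further steps, and let $Y\to0$. Say that a quantity has *level* $l$ if its distance to $a^l\overline U$ tends to zero. The sets $a^l\overline U$ are disjoint.

In the first step, $\varphi\to1/a$ and $R\to0$, and $W(d,\eta)$ converges in norm to $W(m,\nu)$ under the natural identification of the spaces. So $m_-$ has level $2j-1$. The measure $\nu_-$ has mass tending to zero, one atom of level $i$, and the rest of its support at level $0$.

Consider any later step in which the mass of $\nu$ tends to zero. Again $\varphi\to1/a$ and $R\to0$, so the mass of $\nu_-$ tends to zero and $m_-=\sigma/a+o(1)$. Furthermore, $W(d,\eta)$ differs by $o(1)$ in norm from the direct sum of the scalar $m$ and multiplication by $s$ on $L^2(\eta)$. Its isolated eigenvalues are simple, and are atoms of $\nu_-$, because its distinguished vector is cyclic. Thus, in terms of levels, the step has three effects:

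- the old $m$ joins the support of the measure;
- the new $m$ lies one level below $\sigma$;
- the atom $\sigma$ disappears exactly when all its mass is removed.

Write $[l,l']$ for a state in which $m$ has level $l$, and the measure has exactly one atom of positive level, namely $l'$. If $l,l'\ge1$, two complete removals give

$$[l,l']\to[l'-1,l]\to[l-1,l'-1].$$

From $[2j-1,i]$ we therefore reach $[0,i']$, where $i'=i-2j+1\ge1$. Removing half of the atom gives $[i'-1,i']$, from which we reach $[0,1]$. One more complete removal puts $m$ and the whole support at level $0$. The mass of the measure tends to zero, so the spectrum of the final operator is also at level $0$. Any sufficiently small $Y$ will do. □

**Theorem 4.4** *There is an absolute constant $C$ with the following property. For every $\gamma\in(0,1)$ and $\kappa>1$, there exist a symmetric operator $A$ on a separable Hilbert space with $I\preceq A\preceq\kappa I$, a point $x_0\ne0$, and a constant $c=c(\gamma,\kappa)>0$, such that Shor's r-algorithm with exact line search, applied to $f(x)=\frac12x^TAx$, satisfies*

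$$f(x_k)\ge c\,k^{-C/\gamma}f(x_0)\qquad\text{for all }k\ge1.$$

**Proof** Fix $\ell_*=a^i$, with $i\ge2j$ sufficiently large in terms of $\gamma$ and $\varepsilon$. From a base state of size $L$ and norm $\ell\ge\ell_*$, we use Lemma 4.2 in two ways.

- A *short cycle* takes $N=N_0$. It costs $O(1/\ell)$, and lowers the norm by at least $c/\ell$ and at most $O(1)$.
- A *long cycle* takes $N$ with $GL\le a^N\le G^2L$. It costs at most $Cj\log G$. By (4.6), the new norm lies between $G^{-C}\ell$ and $\ell/\sqrt G$.

An *epoch*, starting from norm $\ell$, consists of $\lceil c_1\ell\rceil$ short cycles followed by one long cycle. We choose the constant $c_1>0$ so small that the short cycles together cost at most $\log G$ and leave the norm above $\ell/2$. An epoch then costs at most $C_3j\log G$, and ends with a norm between $G^{-C_3}\ell$ and $\ell/\sqrt G$.

Start from the planar base state $(q,\lambda,\Lambda)=(G-1,1,\Lambda_0)$, with $\Lambda_0$ arbitrarily large. Perform epochs as long as the norm is at least $G^{C_3}\ell_*$. Then perform short cycles until the norm first lies in $\ell_*[1-\theta,1+\theta]$. This interval cannot be skipped, since $\ell_*$ is large. The number of these last cycles, and their cost, are bounded independently of $\Lambda_0$.

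Now read the sequence forwards, numbering the epochs $1,2,\ldots$ in forward order. The norm at the end of epoch $l$ is at least $G^{l/2}$, so this epoch contains at least $c_1G^{l/2}$ steps. If step $k$ belongs to epoch $l\ge2$, it follows that $k\ge c_1G^{(l-1)/2}$. On the other hand, $\|v_k\|^2\ge cG^{-C_3jl}\|v_0\|^2$. Hence

$$\|v_k\|^2\ge c\,k^{-2C_3j}\|v_0\|^2\tag{4.8}$$

for every $k\ge1$ in the run, with $c$ independent of $\Lambda_0$. The length of the run tends to infinity with $\Lambda_0$.

The initial states of these forward runs are base states with norm close to $\ell_*$. Along a subsequence, their parameters $m,\sigma,X$ converge to positive limits and their measures $\omega$ converge weakly. Call the limiting state $(m,\nu)$. By (3.1), the spectral measures converge weakly to $\mu_{m,\nu}$, with supports in a common compact subset of $(0,\infty)$. By (4.6), the limiting state satisfies the hypotheses of Lemma 4.3.

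We check that (4.8) passes to the limit. By induction, $v_k$, $p_k$ and $W_k^{-1}p_k$ are polynomials in $W_0^{-1}$ applied to $v_0$. The same induction shows that their coefficients are continuous functions of finitely many moments $v_0^TW_0^{-l}v_0$, as long as the iterates involved are nonzero. Applying this observation for $k=1,2,\ldots$ in turn, we find that the run from $(m,\nu)$ satisfies (4.8) for every $k$.

Finally, Lemma 4.3 places finitely many steps in front of this run, which changes only the constant in (4.8). The new initial operator $W_0$ has spectrum in $[1-2\varepsilon,1+2\varepsilon]$. Take $A=(1+2\varepsilon)W_0^{-1}$ and $x_0=A^{-1/2}v_0$, and recall that $j\le2/\gamma$. □

Theorem 4.4 and Proposition 2.1 give the bounds on $\pi(\gamma,\kappa)$ stated in the introduction. The example also has finite-dimensional consequences, including one for the matrices $A_k=B_k^TAB_k$ of [BLO08].

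**Corollary 4.5** *For every $\gamma\in(0,1)$ and $\kappa>1$, there is a constant $c=c(\gamma,\kappa)>0$ with the following property. In every dimension $n\ge2$, there is a nonempty open set of pairs $(A,x_0)$ with $\kappa(A)<\kappa$ for which Shor's r-algorithm with exact line search satisfies*

$$f(x_k)\ge c\,k^{-C/\gamma}f(x_0)\quad(1\le k<n)\qquad\text{and}\qquad\max_{k<n-1}\kappa(A_k)\ge\frac{cn}{\log n}.$$

**Proof** Take the example of Theorem 4.4 with $\sqrt\kappa$ in place of $\kappa$, adding an identity block if necessary to make the space infinite-dimensional. Restrict $f$ to an $n$-dimensional subspace containing $x_0,Ax_0,\ldots,A^{n-1}x_0$. By induction, $x_k\in\operatorname{span}\{x_0,\ldots,A^kx_0\}$. So the gradients at $x_0,\ldots,x_{n-2}$ lie in the subspace, and the restriction leaves $x_0,\ldots,x_{n-1}$ unchanged. After halving $c$, the first inequality persists under small perturbations of the data.

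For the second inequality, let $K$ denote the maximum. The steepest descent bound in the transformed space [BLO08] gives

$$\frac{f(x_{n-1})}{f(x_0)}\le\Big(\frac{K-1}{K+1}\Big)^{2(n-1)}\le e^{-4(n-1)/K}.$$

Compare this with the first inequality, and decrease $c$ again. □

## 5 Concluding Remarks

In the worst case over all dimensions, the r-algorithm does not lie between steepest descent and conjugate gradient. For each fixed $\gamma\in(0,1)$ it is slower than both, even when the Hessian is nearly the identity. Any linear convergence theorem extending that of [BLO08] must therefore have constants that depend on the dimension, whatever dependence on the conditioning it allows. The cause is the permanence of the dilations. Resetting $B_k=I$ at fixed intervals restores a dimension-free linear bound, since each reset is followed by a steepest descent step.

We have determined the worst-case exponent only to within an absolute factor, and we do not know whether it depends on $\kappa$. Our examples are also carefully designed, and say nothing about typical data. It would be interesting to know whether linear convergence fails for standard operators with continuous spectrum, and if so, how fast the algorithm converges on them.

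## References

[BLO08] J.V. Burke, A.S. Lewis, and M.L. Overton. The speed of Shor's R-algorithm. *IMA Journal of Numerical Analysis*, 28:711–720, 2008.

[Dan67] J.W. Daniel. The conjugate gradient method for linear and nonlinear operator equations. *SIAM Journal on Numerical Analysis*, 4:10–26, 1967.

[GL18] J. Guo and A.S. Lewis. Rescaling nonsmooth optimization using BFGS and Shor updates. arXiv:1802.06453, 2018.

[Gol73] G.H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

[GPS96] A. Greenbaum, V. Pták, and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM Journal on Matrix Analysis and Applications*, 17:465–469, 1996.

[KK00] F. Kappel and A. Kuntsevich. An implementation of Shor's r-algorithm. *Computational Optimization and Applications*, 15:193–205, 2000.

[KSI+22] V.N. Krutikov, P.S. Stanimirović, O.N. Indenko, E.M. Tovbis, and L.A. Kazakovtsev. Optimization of subgradient method parameters on the base of rank-two correction of metric matrices. *Diskretnyi Analiz i Issledovanie Operatsii*, 29, 2022.

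[LWW+26] B. Liu, Z. Wang, Z. Wen, L. Zhang, and Y. Yuan. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[Sho85] N.Z. Shor. *Minimization Methods for Non-differentiable Functions*. Springer-Verlag, New York, 1985.

[Sto79] J. Stoer. Two examples on the convergence of certain rank-2 minimization methods for quadratic functionals in Hilbert space. *Linear Algebra and its Applications*, 28:217–222, 1979.
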